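# On the worst-case stability of constrained filters for linear diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained filter conditions each Markov transition of the state on a compact set. Such filters are exponentially stable, but for Gaussian kernels the known bound on their forgetting time grows like $\exp(cR^2)$ with the radius $R$ of the sets. This paper determines how far that bound can be improved for linear Gaussian models and convex sets. In every dimension, we show that the worst case over all data and all convex sets of diameter at most $2R$ equals a maximum over explicit scalar chains. This yields a sharp threshold in terms of the numerical radius $\nu$ of a matrix built from the model. If $\nu<1/2$, the forgetting rate is bounded in terms of $\nu$ alone. If $\nu>1/2$, the worst-case forgetting time is $\exp(\Theta(R^2))$, and we compute the constant in the exponent when the matrix is normal. For every scalar Ornstein–Uhlenbeck model above the threshold, slow forgetting already occurs with likelihood superlevel sets and suitably chosen constant data. For stable signals, it cannot occur when convex sets are used to truncate the likelihood instead.

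## 1 Introduction

### 1.1 Motivation and background

A Bayesian filter is stable when it forgets its initial distribution. The speed of forgetting governs how approximation errors accumulate over time. On an unbounded state space, a classical way to obtain a rate is to confine the filter to compact sets $C_0,C_1,\dots$ In [4, 11] this is done by truncating the likelihood.

Erdogan, Lord and Miguez [8, 9] constrain the dynamics instead: they condition the $n$-th transition on landing in $C_n$. If the transition density $k$ is at least $\bar\gamma$ on every $C_{n-1}\times C_n$, they show that the resulting filter operators satisfy
$$\|\hat\Phi_{0:n}(\mu)-\hat\Phi_{0:n}(\eta)\|_{\rm tv}\le\frac{(1-\gamma^2)^n}{\gamma^2}\|\mu-\eta\|_{\rm tv},\qquad \gamma=\frac{\bar\gamma^2}{\|k\|_\infty^2}\tag{1}$$
(Theorem 1 in [9], Theorem 3.2 in [8]). For a Gaussian kernel and sets of diameter $2R$ one has $\gamma\le e^{-cR^2}$. Hence (1) degenerates quickly as the sets grow, which they must do for the bias to vanish. Bounds based on the Hilbert metric [2] have a better constant but the same form.

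For linear Gaussian models and convex sets, one might expect this degeneration to be an artefact of the proof. Indeed, Whiteley [14] obtained dimension-free Wasserstein rates for linear signals with log-concave likelihoods. However, conditioning a transition divides its density by the probability of the set. This introduces a log-convex factor, so the theory of [14] does not apply. We know of no earlier lower bound for this class of filters.

### 1.2 Contributions

All results concern linear Gaussian models and convex constraints. As in (1), the data are arbitrary but fixed.

- We give an exact formula for the worst-case distance between two constrained filters after $n$ steps (Theorem 1).
- We show that the forgetting rate is uniform in $R$ if $\nu<1/2$, and that the worst-case forgetting time is $\exp(\Theta(R^2))$ if $\nu>1/2$ (Theorem 2).
- When the underlying matrix is normal, we identify the optimal rate for each $R$ and its asymptotics below, at and above the threshold (Theorem 3).
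- For stable signals, slow forgetting is impossible if the constraints are rarely active, or if they truncate the likelihood (Theorem 4).
- For scalar Ornstein–Uhlenbeck models with $\nu>1/2$, we construct an example with likelihood superlevel sets, the constraints used in the experiments of [9], whose rate is at least $1-\gamma^{c}$ (Theorem 5). Thus the rate in (1) can be improved at most in the power of $\gamma$.

The upper bounds combine two known techniques. The first is the localisation method of Lovász and Simonovits [12], in the form of [10], which we apply to one observation time after another. The second is comparison of moduli of concavity, due to Andrews and Clutterbuck [1], which we carry out with Conforti's coupling argument [3]. The resulting scalar inequality is analogous to the theorem of Ding, Song and Sun [6] that boundary influence in the Ising model is largest at zero field. The condition $\nu\le1/2$ is familiar from the theory of matrix equations [7].

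### 1.3 Organization of the paper

Section 2 fixes the model. Section 3 states the general results and Section 4 the example. The proofs are collected in Section 5, and Section 6 concludes.

## 2 Filtering in discretely-observed linear diffusions

### 2.1 State space models

The signal solves $\mathsf dX(t)=FX(t)\,\mathsf dt+S\,\mathsf dW(t)$ in $\mathbb R^d$. The sequence $X_n=X(n\Delta)$ has Markov kernel $K(x',\cdot)=\mathcal N(Ax',Q)$, with $A=e^{\Delta F}$ and density $k$. The observations are $Y_n=HX_n+U_n$ with independent $U_n\sim\mathcal N(0,\Sigma)$, so the likelihoods are
$$g_n(x)=\exp\{-\tfrac12\|y_n-Hx\|^2_{\Sigma^{-1}}\}.$$

**Assumption 1.** The matrices $Q$ and $\Sigma$ are positive definite, and $H\ne0$.

This assumption is in force throughout. Define
$$B=Q^{-1}+H^\top\Sigma^{-1}H,\qquad \Gamma=B^{-1/2}Q^{-1}AB^{-1/2},\qquad \nu=\max_{z\in\mathbb C^d,\ |z|=1}|z^*\Gamma z|.$$
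The numerical radius $\nu$ satisfies $0<\nu\le\|\Gamma\|\le2\nu$, and $\nu=\|\Gamma\|$ if $\Gamma$ is normal. Except in the example of Section 4, we work in the coordinates $B^{1/2}x$ and measure all lengths in them. In these coordinates $B=I$ and $\Gamma=Q^{-1}A$.

### 2.2 Constrained and truncated filters

Let $C=\{C_n\}_{n\ge0}$ be convex bodies, i.e., compact convex sets with nonempty interior. The constrained filter of [8, 9] is given by
$$\hat K_n(x',\mathsf dx)=\frac{\mathbf 1_{C_n}(x)K(x',\mathsf dx)}{K(x',C_n)},\qquad \hat\Phi_n(\mu)(f)=\frac{\hat K_n\mu(fg_n)}{\hat K_n\mu(g_n)},$$
where $\hat K_n\mu=\int\hat K_n(x',\cdot)\mu(\mathsf dx')$. We write $\hat\Phi_{0:n}=\hat\Phi_n\circ\dots\circ\hat\Phi_1$. The *truncated* filter is defined in the same way, without the denominator $K(x',C_n)$.

### 2.3 Worst-case stability

With $\|\mu-\eta\|_{\rm tv}=\sup_E|\mu(E)-\eta(E)|$, let
$$\beta_n(C,y)=\sup_{\mu,\eta\in\mathcal P(C_0)}\|\hat\Phi_{0:n}(\mu)-\hat\Phi_{0:n}(\eta)\|_{\rm tv}.$$
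Since $\hat\Phi_{0:n}(\mu)$ is a mixture of the laws $\hat\Phi_{0:n}(\delta_x)$, Dirac priors suffice in this supremum.

Let $\beta_n^*(R)$ be the supremum of $\beta_n(C,y)$ over all data and all convex bodies of diameter at most $2R$, and set
$$\rho(R)=\limsup_{n\to\infty}\beta_n^*(R)^{1/n}.$$
This is the best geometric rate that holds uniformly over that class. We call $(1-\rho(R))^{-1}$ the worst-case forgetting time.

## 3 Sharp stability bounds for constrained models

### 3.1 Reduction to scalar chains

Take couplings $c_1,\dots,c_n\ge0$ and radii $r_0,\dots,r_n>0$. Set $v_0=r_0$ and let $(v_1,\dots,v_n)$ have density proportional to
$$\exp\Big\{\sum_{k=1}^n\big(c_kv_{k-1}v_k-\tfrac12v_k^2\big)\Big\}\quad\text{on}\quad\prod_{k=1}^n[-r_k,r_k].\tag{2}$$
Define $M_n(c,r)=\mathbb E[\operatorname{sign}v_n]$. We write $M_n(c,R)$ when all radii equal $R$.

**Theorem 1.** *For every $n\ge1$ and $R>0$,*
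$$\beta_n^*(R)=\max_{e_0,\dots,e_n}M_n(c,R),\qquad c_k=|e_k^\top\Gamma e_{k-1}|,$$
*where the maximum is over unit vectors of $\mathbb R^d$.*

See Section 5.2 for a proof.

### 3.2 The threshold

For $0<\nu<1/2$ put $\rho_\nu=2\nu/(1+\sqrt{1-4\nu^2})<1$.

**Theorem 2.**

*(a) If $\nu<1/2$ then, for all $n$ and $R$,*
$$\beta_n^*(R)\le\frac{4R\,\rho_\nu^{\,n}}{(1-\rho_\nu)\sqrt{1-4\nu^2}}.$$

*(b) If $\nu>1/2$, there is $\tau>0$, depending on $\Gamma$, such that for all sufficiently large $R$*
$$e^{-2\|\Gamma\|R^2}\le1-\rho(R)\le e^{-\tau R^2}.$$

See Section 5.3 for a proof.

**Remark 1.** If $SS^\top$ is invertible and $H,\Sigma$ are fixed, then $\Gamma\to I$ as $\Delta\to0$. Every such model therefore falls in case (b) when it is observed often enough.

### 3.3 Exact rates

The next result covers all scalar and isotropic models.

**Theorem 3.** *Let $\Gamma$ be normal. Then $\rho(R)=\lambda_2/\lambda_1$, where $\lambda_1>\lambda_2$ are the two largest eigenvalues of the integral operator on $L^2[-R,R]$ with kernel*
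$$T(u,v)=\exp\{\nu uv-(u^2+v^2)/4\}.$$
*As $R\to\infty$:*

*(a) if $\nu<1/2$, then $\rho(R)\to\rho_\nu$;*

*(b) if $\nu=1/2$, then $1-\rho(R)\sim3\pi^2/(2R)^2$;*

*(c) if $\nu>1/2$, then, with $\omega=\arccos\frac1{2\nu}$ and $j_*=\lfloor\pi/\omega\rfloor$,*
$$\frac1{R^2}\log\frac1{1-\rho(R)}\longrightarrow\nu\Big[j_*(1-\cos\omega)+\sin\omega\,\cot\frac{j_*\omega}2\Big].$$

See Section 5.4 for a proof. Part (a) shows that $\rho_\nu$ is the best function of $\nu$ in Theorem 2(a). The expression in (b) is the fundamental gap of [1] for diameter $2R$.

### 3.4 Truncated likelihoods and rarely active constraints

**Theorem 4.** *Let $A$ have spectral radius less than one. There are $\varepsilon_0<1$, $\rho_0<1$ and $c_0<\infty$, depending only on $(A,Q,H,\Sigma)$, such that $\beta_n(C,y)\le c_0R\rho_0^{\,n}$ for all data and all convex bodies of diameter at most $2R$, in each of the following cases:*

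*(a) the constrained filter is replaced by the truncated filter in the definition of $\beta_n$;*

*(b) $K(x',C_k)\ge\varepsilon_0$ for all $k\ge1$ and $x'\in C_{k-1}$.*

See Section 5.5 for a proof. Part (a) is in the spirit of [14] and is included for comparison. Part (b) applies to convex constraints that satisfy Assumption 2 of [9], once the index $l$ there is large. Its rate is then independent of $l$.

## 4 An example with likelihood superlevel sets

The extremal constraints in Theorem 1 are thin cylinders placed far from where the dynamics lead, and they may depend on $n$. We now show that slow forgetting also occurs, at the same threshold, for a single fixed superlevel set.

Consider a scalar Ornstein–Uhlenbeck model with $A=a\in(0,1)$, $H=1$ and $s=Q/\Sigma$. Then $\nu=a/(1+s)$.

**Theorem 5.** *Assume $\nu>1/2$. There are $c,c'>0$, depending on $a$ and $s$, with the following property. For every sufficiently large $\kappa$ there is $y\in\mathbb R$ such that, with*
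$$y_n\equiv y,\qquad C_0=C_1=\dots=\{x:\log g_1(x)\ge-\kappa\},$$
*some priors $\mu,\eta\in\mathcal P(C_0)$ satisfy*
$$\lim_{n\to\infty}\|\hat\Phi_{0:n}(\mu)-\hat\Phi_{0:n}(\eta)\|_{\rm tv}^{1/n}\ge1-e^{-c\kappa}\ge1-\gamma^{c'}.$$
*Here $\gamma$ is the constant in (1), with $\bar\gamma=\min_{C_0\times C_0}k$.*

See Section 5.6 for a proof. With the same sets and data, the truncated filter has a rate bounded away from one, uniformly in $\kappa$, by Theorem 4(a).

The mechanism is a competition between two modes. One is the usual compromise between the dynamics and the data. The other lies on the boundary of the constraint, where renormalisation removes the cost of disagreeing with the dynamics.

**Remark 2.** Dropping the quadratic term from the Lorenz 96 experiment of [9] and centring gives, for an observed coordinate, $a=e^{-0.1}$ and $s\approx0.09$. Then $\nu\approx0.83$, so $\nu>1/2$ is not an extreme parameter regime. We make no claim about the Lorenz 96 filter itself.

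## 5 Proofs

### 5.1 Ancillary results

Let $f,\bar f$ be bounded measurable functions on $\mathbb R$. We say that $\bar f$ *controls* $f$ if $\bar f$ is odd and nondecreasing and
$$|f(x)-f(x')|\le2\bar f(|x-x'|/2)\quad\text{for all }x,x'.$$
For $C^1$ functions we write $\psi\preceq\bar\psi$ if $\bar\psi$ is even and
$$\psi'(x)-\psi'(x')\le2\bar\psi'((x-x')/2)\quad\text{for all }x\ge x'.$$

**Lemma 1.** *Let $\psi\preceq\bar\psi$ be smooth, with bounded first and second derivatives. Let $I$ be a compact interval of length in $(0,2r]$. Define probability measures*
$$\mu_\theta(\mathsf du)=e^{\theta u-u^2/2+\psi(u)-\Lambda(\theta)}\mathbf 1_I(u)\,\mathsf du,$$
*and define $\bar\mu_\theta,\bar\Lambda$ likewise from $\bar\psi$ and $[-r,r]$. If $\bar f$ controls $f$, then $\theta\mapsto\bar\mu_\theta(\bar f)$ controls $\theta\mapsto\mu_\theta(f)$. In particular, $\bar\Lambda'$ controls $\Lambda'$.*

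*Proof.* The map $\theta\mapsto\bar\mu_\theta(\bar f)$ is odd by symmetry. It is nondecreasing because exponential tilting is stochastically monotone. For the required inequality we adapt the proof of Theorem 2.1 in [3].

*Soft walls.* For $\lambda>0$ set
$$\varphi=\psi-\tfrac\lambda2\operatorname{dist}(\cdot,I)^2,\qquad\bar\varphi=\bar\psi-\tfrac\lambda2\operatorname{dist}(\cdot,[-r,r])^2.$$
Let $\operatorname{pr}_I$ be the projection on $I$. The derivative of $\frac12\operatorname{dist}(x,I)^2$ is $x-\operatorname{pr}_I(x)$, whose increment over $[x',x]$ is at least $(x-x'-2r)_+$. Hence $\varphi\preceq\bar\varphi$.

Let $(P_t)$ be the Brownian semigroup. Put $b(t,x)=\partial_x\log P_{1-t}e^\varphi(x)$, and define $\bar b$ from $\bar\varphi$; it is odd in $x$. Both functions are continuous on $[0,1]\times\mathbb R$. For $t<1$ they are smooth and solve
$$\partial_tb+b\,\partial_xb+\tfrac12\partial_x^2b=0.\tag{3}$$

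Their $x$-derivatives are bounded. Indeed, $\varphi(x)=-\lambda x^2/2+\phi(x)$ with $\phi'$ bounded and Lipschitz. Completing the square reduces the claim to a bound on $(\log P_te^\phi)''$. This equals the mean of $\phi''$ plus the variance of $\phi'$ under a probability measure, so it is bounded.

By Doob's transform, the solution of $\mathsf dX=b(t,X)\,\mathsf dt+\mathsf dW$ with $X_0=\theta$ has, at time 1, density proportional to $e^{\theta u-u^2/2+\varphi(u)}$.

*Comparison of drifts.* Start $X'$ at $\theta'<\theta$. Drive it by $-W$ until it meets $X$ at time $\sigma$, and let $X'=X$ afterwards. Put
$$Z_t=\tfrac12(X_t-X'_t),\qquad G_t=\tfrac12\big(b(t,X_t)-b(t,X_t')\big),\qquad D_t=G_t-\bar b(t,Z_t).$$
Before $\sigma$ we have $\mathsf dZ=G\,\mathsf dt+\mathsf dW$. Itô's formula and (3) give
$$\mathsf dD_t=-\partial_x\bar b(t,Z_t)D_t\,\mathsf dt+N_t\,\mathsf dW_t$$
with $N$ bounded. Hence $D_t\exp\int_0^t\partial_x\bar b(u,Z_u)\,\mathsf du$, stopped at $\sigma\wedge1$, is a martingale. Its terminal value is zero if $\sigma\le1$. Otherwise it is nonpositive, because $\varphi\preceq\bar\varphi$. Thus $D_0\le0$. The same argument from any initial time gives
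$$b(t,x)-b(t,x')\le2\bar b(t,(x-x')/2),\qquad x\ge x'.\tag{4}$$

*Comparison of laws.* Let $\mathsf d\bar Z=\bar b(t,\bar Z)\,\mathsf dt+\mathsf dW$ with $\bar Z_0=Z_0$, and let $\bar\sigma$ be its first zero. By (4) and Gronwall's lemma, $Z\le\bar Z$ up to time $\sigma\wedge1$. Therefore $0\le Z_1\le\bar Z_1\mathbf 1_{\{\bar\sigma>1\}}$, and
$$|\mathbb Ef(X_1)-\mathbb Ef(X_1')|\le2\,\mathbb E[\bar f(\bar Z_1);\bar\sigma>1]=2\,\mathbb E\bar f(\bar Z_1).$$
The equality holds because $\bar Z$ is symmetric after $\bar\sigma$. As $\lambda\to\infty$, the three laws converge in total variation to $\mu_\theta$, $\mu_{\theta'}$ and $\bar\mu_{(\theta-\theta')/2}$. This proves the first claim. For the second, take $f=\operatorname{pr}_I$ and $\bar f=\operatorname{pr}_{[-r,r]}$. ∎

**Lemma 2.** *For $1\le k\le n$, let $I_k$ be a compact interval of length in $(0,2r_k]$, let $h_k\in\mathbb R$ and let $|c_k'|\le c_k$. Let $\Pi_x$ be the law of $u_n$ under the density proportional to*
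$$\exp\Big\{\sum_{k=1}^n\big(c_k'u_{k-1}u_k-\tfrac12u_k^2+h_ku_k\big)\Big\}\quad\text{on }\prod_kI_k,\qquad u_0=x.$$
*If $|x-x'|\le2r_0$, then $\|\Pi_x-\Pi_{x'}\|_{\rm tv}\le M_n(c,r)$. In particular, $M_n(c,r)$ is nondecreasing in every $c_k$ and $r_k$.*

*Proof.* Set $\psi_n(u)=h_nu$ and $\bar\psi_n=0$. Given $\psi_k$ and $\bar\psi_k$, construct $\mu_{k,\theta},\Lambda_k$ on $I_k$ and $\bar\mu_{k,\theta},\bar\Lambda_k$ on $[-r_k,r_k]$ as in Lemma 1. For $k\ge2$ set
$$\psi_{k-1}(u)=h_{k-1}u+\Lambda_k(c_k'u),\qquad\bar\psi_{k-1}(u)=\bar\Lambda_k(c_ku).$$
These functions have bounded first and second derivatives, since the intervals are compact. If $\psi_k\preceq\bar\psi_k$, then $\bar\Lambda_k'$ controls $\Lambda_k'$, and $|c_k'|\le c_k$ gives $\psi_{k-1}\preceq\bar\psi_{k-1}$. Hence $\psi_k\preceq\bar\psi_k$ for all $k$.

The sequence $(u_k)$ is a Markov chain with transitions $\mu_{k,c_k'u_{k-1}}$, and (2) is a Markov chain with transitions $\bar\mu_{k,c_kv_{k-1}}$. The sign function controls every $f$ with $|f|\le1$. Applying Lemma 1 for $k=n,\dots,1$ gives $|\Pi_x(f)-\Pi_{x'}(f)|\le2M_n(c,r)$.

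For monotonicity, apply this bound with $f=\operatorname{sign}$ to the chain (2) with smaller parameters $c',r'$, started at $\pm r_0'$. ∎

We use the following consequence of Theorem 2 in [10]. Let $F_1,F_2$ be continuous on a compact convex set, and suppose that both have nonnegative integral for some log-concave probability measure on that set. Then the same is true for a Dirac measure, or for a probability measure with log-affine density on a segment, supported in that set.

**Lemma 3.** *For $1\le k\le n$, let $\Gamma_k$ be a $d\times d$ matrix and let $m_k$ be a log-concave probability measure on a convex body of diameter at most $2R$. Let $\Pi_x$ be the law of $x_n$ under the probability measure proportional to*
$$w_x\prod_{k=1}^nm_k(\mathsf dx_k),\qquad w_x=\exp\Big\{\sum_{k=1}^n\big(x_k^\top\Gamma_kx_{k-1}-\tfrac12|x_k|^2\big)\Big\},\quad x_0=x.\tag{5}$$
*If $|x-x'|\le2R$, then $\|\Pi_x-\Pi_{x'}\|_{\rm tv}\le\max_eM_n(c,R)$, where $c_k=|e_k^\top\Gamma_ke_{k-1}|$ and the $e_k$ are unit vectors.*

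*Proof.* Let $f:\mathbb R^d\to[0,1]$ be continuous, with $\alpha:=\Pi_x(f)>\alpha':=\Pi_{x'}(f)$. The functions
$$(f(x_n)-\alpha)w_x\qquad\text{and}\qquad(\alpha'-f(x_n))w_{x'}$$
both have nonnegative integral against $\prod_km_k$.

Integrate out all variables except $x_1$. By the result just quoted, $m_1$ can be replaced by a Dirac measure or a log-affine measure on a segment, keeping both integrals nonnegative. Do the same for $m_2,\dots,m_n$ in turn.

For the new measures, $\Pi_x(f)-\Pi_{x'}(f)\ge\alpha-\alpha'>0$. None of them is a Dirac measure, because $\Pi_x$ would then be independent of $x$. Parametrise the segments, and also $[x,x']$, as $x_k=z_k+u_ke_k$ with $|e_k|=1$. Then (5) becomes the chain of Lemma 2 with $c_k'=e_k^\top\Gamma_ke_{k-1}$, so $\alpha-\alpha'\le M_n(c,R)$. Taking the supremum over $f$ completes the proof. ∎

**Lemma 4.** *Let $J$ be the symmetric tridiagonal $n\times n$ matrix with zero diagonal and off-diagonal entries $c_2,\dots,c_n$. If $\|J\|\le2\alpha$ with $0<\alpha<1/2$, then*
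$$M_n(c,r)\le\frac{2r_0c_1\,\rho_\alpha^{\,n-1}}{(1-\rho_\alpha)\sqrt{1-4\alpha^2}}.$$

*Proof.* By Lemma 2 we may let $r_1,\dots,r_n\to\infty$. The limit of (2) is Gaussian with covariance $G=(I-J)^{-1}$. The variable $v_n$ has mean $r_0c_1G_{n1}$ and variance $G_{nn}\ge1$. Hence $M_n\le r_0c_1|G_{n1}|$.

We bound $G_{n1}$ by polynomial approximation, as in [5]. With $T_j$ the Chebyshev polynomials,
$$G=\frac1{\sqrt{1-4\alpha^2}}\Big(I+2\sum_{j\ge1}\rho_\alpha^{\,j}\,T_j(J/2\alpha)\Big).$$
Each $T_j(J/2\alpha)$ has norm at most one, and its $(n,1)$ entry vanishes for $j<n-1$. Summing over $j\ge n-1$ gives the claim. ∎

For the slow regime we use the following representation. Given $|v_1|,\dots,|v_n|$, the sign changes in (2) are independent, and a change at step $k$ has odds $o_k=\exp\{-2c_k|v_{k-1}v_k|\}$. Therefore
$$M_n(c,r)=\mathbb E\prod_{k=1}^n\frac{1-o_k}{1+o_k}.\tag{6}$$
The next lemma is a Peierls-type estimate of this product.

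**Lemma 5.** *Let $(c_k)_{k\in\mathbb Z}$ and $(p_k)_{k\in\mathbb Z}$ be positive periodic sequences. Put $a_k=c_kp_{k-1}p_k$ and assume that $s_k:=a_k+a_{k+1}-p_k^2>0$ for all $k$. Let $\tau_*$ be the infimum of*
$$\mathcal E(\xi)=\frac12\sum_k\big[a_k(\xi_k-\xi_{k-1})^2+s_k(1-\xi_k^2)\big]$$
*over $\xi\in[-1,1]^{\mathbb Z}$ equal to $-1$ far to the left and to $1$ far to the right. Then $\tau_*>0$, and*
$$1-\limsup_{n\to\infty}M_n(c,Rp)^{1/n}=e^{-(\tau_*+o(1))R^2}\qquad\text{as }R\to\infty.$$

*Proof.* Put $u_k=|v_k|/(Rp_k)\in[0,1]$, so that $o_k=e^{-2R^2a_ku_{k-1}u_k}$. Expanding the squares shows that $(u_1,\dots,u_n)$ has density proportional to
$$e^{-R^2\mathcal E(u)}\,e^{-R^2a_{n+1}u_n^2/2}\prod_{k=1}^n(1+o_k),\tag{7}$$
where the sum in $\mathcal E$ is restricted to $1\le k\le n$.

Let $\tau_k$ be the infimum of $\mathcal E(u)+2a_ku_{k-1}u_k$ over $u\in[0,1]^{\mathbb Z}$ equal to 1 outside a finite set. It is positive, since the terms $s_{k-1}(1-u_{k-1}^2)$, $s_k(1-u_k^2)$ and $a_ku_{k-1}u_k$ cannot all be small.

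Every $\xi$ admissible for $\tau_*$ has an index with $\xi_{k-1}\xi_k\le0$, and there $\mathcal E(\xi)\ge\mathcal E(|\xi|)+2a_k|\xi_{k-1}\xi_k|$. Conversely, changing the sign of $u$ at all indices below $k$ gives equality. Hence $\tau_*=\min_k\tau_k>0$.

*Local cost of a sign change.* Fix the values of $u$ at $k\pm\ell$, where $\ell\le k\le n-\ell$. Let $E_0$ be the minimum of the terms of $\mathcal E$ that involve the sites strictly between these two. Let $E_1$ be the same minimum with $2a_ku_{k-1}u_k$ added. We claim that
$$E_1-E_0\to\tau_k\quad\text{as }\ell\to\infty,\ \text{uniformly in the boundary values.}\tag{8}$$

Both minima are bounded uniformly in $\ell$, as one sees by setting all interior values to 1. So either minimiser has sites $i\in(k-\ell,k-\ell/2)$ and $j\in(k+\ell/2,k+\ell)$ at which $1-u=O(1/\ell)$. Setting $u_i=u_j=1$ costs $O(1/\ell)$.

In the minimiser for $E_1$, replace the part between $i$ and $j$ by the constant 1. This gives $E_0\le E_1-\tau_k+O(1/\ell)$. In the minimiser for $E_0$, replace that part by a near-minimiser for $\tau_k$, which fits when $\ell$ is large. This gives $E_1\le E_0+\tau_k+o(1)$, and (8) follows.

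Fix $\epsilon>0$, and then $\ell$ large. On the window, the energy is Lipschitz uniformly in the boundary values, and the product of the factors $1+o_i$ lies in $[1,4^\ell]$. Laplace's method applied to (7) therefore gives
$$\mathbb E[o_k\mid u_i,\ |i-k|\ge\ell]=e^{-R^2(E_1-E_0)+O(\log R)}\in\big[e^{-(\tau_k+\epsilon)R^2},e^{-(\tau_k-\epsilon)R^2}\big]\tag{9}$$
for large $R$.

*Upper bound on $M_n$.* Choose disjoint windows centred at indices with $\tau_k=\tau_*$, with a fixed spacing $L$. They are conditionally independent given the remaining variables. Each factor in (6) lies in $[0,1-o_k]$, so
$$M_n\le\big(1-e^{-(\tau_*+\epsilon)R^2}\big)^{n/L-O(1)}.$$

*Lower bound on $M_n$.* For $R\ge1$,
$$\log\frac{1+o_k}{1-o_k}\le\frac{2o_k}{\sqrt{1-o_k^2}}\le\text{const}\cdot\frac{o_k}{\sqrt{u_{k-1}u_k}}.$$
The factor $(u_{k-1}u_k)^{-1/2}$ is Lebesgue integrable, so the upper estimate in (9) also holds for the left-hand side. The $O(\ell)$ indices near the ends have expectations bounded in terms of $R$, because the conditional densities of pairs in (7) are bounded. Jensen's inequality in (6) now yields
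$$\log M_n\ge-ne^{-(\tau_*-\epsilon)R^2}-O_R(1).$$
Since $\epsilon$ is arbitrary, the two bounds prove the lemma. ∎

### 5.2 Proof of Theorem 1

Let $L_k(\theta)=\log\int_{C_k}\exp\{\theta^\top x-\frac12x^\top Q^{-1}x\}\,\mathsf dx$, which is a convex function. The density of $\hat K_k(x',\cdot)$ is
$$\mathbf 1_{C_k}(x)\exp\{x^\top\Gamma x'-\tfrac12x^\top Q^{-1}x-L_k(\Gamma x')\}.$$
Since $B=I$, the law $\hat\Phi_{0:n}(\delta_x)$ is the last marginal of (5), with $\Gamma_k=\Gamma$ and
$$m_k(\mathsf dx)\propto\mathbf 1_{C_k}(x)\exp\{y_k^\top\Sigma^{-1}Hx-L_{k+1}(\Gamma x)\}\,\mathsf dx,\qquad L_{n+1}:=0.\tag{10}$$
These measures are log-concave, so Lemma 3 gives the upper bound.

For the lower bound, fix unit vectors $e_0,\dots,e_n$. Since $M_n$ is continuous in $c$ and $H\ne0$, we may assume that $He_k\ne0$ for all $k$. After changes of sign, $c_k=e_k^\top\Gamma e_{k-1}\ge0$.

For $t>0$ define $z_0=0$ and $z_k=Az_{k-1}-tQe_k$, so that $\Gamma z_{k-1}-Q^{-1}z_k=te_k$. Take the cylinders
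$$C_k=\{z_k+ve_k+w:\ |v|\le\sqrt{R^2-\delta^2},\ w\perp e_k,\ |w|\le\delta\},$$
which have diameter at most $2R$. Choose $y_k$ so that
$$(y_k-Hz_k)^\top\Sigma^{-1}He_k=Rc_{k+1}-t,\qquad c_{n+1}:=0.$$

Start the filter at either end of the axis of $C_0$ and let $\delta\to0$. The axial coordinates converge in total variation to the density proportional to
$$\prod_{k=1}^n\frac{\exp\{c_kv_{k-1}v_k-v_k^2/2+Rc_{k+1}v_k\}}{Z_k(t+c_kv_{k-1})}\quad\text{on }[-R,R]^n,\qquad v_0=\pm R,$$
where $Z_k(\theta)=\int_{-R}^R\exp\{\theta v-\frac12v^2e_k^\top Q^{-1}e_k\}\,\mathsf dv$.

As $t\to\infty$, $Z_k(t+h)/Z_k(t)\to e^{Rh}$ uniformly for bounded $h$. The linear terms then cancel, and the limit is (2) started at $\pm R$. The two limiting probabilities of $\{v_n>0\}$ differ by $M_n(c,R)$. Hence $\beta_n^*(R)\ge M_n(c,R)$. ∎

### 5.3 Proof of Theorem 2

(a) Take unit vectors with $c_k=e_k^\top\Gamma e_{k-1}\ge0$, and let $J$ be as in Lemma 4. For $p\in\mathbb R^n$ put $\hat x(\theta)=\sum_{k=1}^np_ke_ke^{ik\theta}$. By Parseval's identity,
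$$|p^\top Jp|=\Big|\frac1\pi\int_0^{2\pi}e^{i\theta}\,\hat x(\theta)^*\Gamma\hat x(\theta)\,\mathsf d\theta\Big|\le2\nu|p|^2.$$
Also $c_1\le2\nu\le2\rho_\nu$. The claim follows from Theorem 1 and Lemma 4.

(b) By (6), $M_n(c,R)\le(1-e^{-2\|\Gamma\|R^2})^n$. This gives the first inequality, which is also a consequence of the Hilbert metric method [2].

For the second, choose a unit vector $z\in\mathbb C^d$ and $\theta\in2\pi\mathbb Q$ with $\operatorname{Re}(e^{-i\theta}z^*\Gamma z)>1/2$. Let $P\ge3$ be a period of the sequence $e^{ik\theta}z$. Since $\Gamma$ is real, either the real or the imaginary part $(x_k)$ of this sequence satisfies
$$2\sum_{k=1}^Px_k^\top\Gamma x_{k-1}>\sum_{k=1}^P|x_k|^2.\tag{11}$$
A small $P$-periodic perturbation preserves (11) and makes every $x_k^\top\Gamma x_{k-1}$ nonzero. Set $e_k=x_k/|x_k|$ and $c_k=|e_k^\top\Gamma e_{k-1}|>0$.

Consider the adjacency matrix of the $P$-cycle with edge weights $c_k$. By (11), its Rayleigh quotient at $(|x_k|)$ exceeds one. Its Perron vector $p$, scaled so that $0<p_k\le1$, therefore satisfies $c_kp_{k-1}+c_{k+1}p_{k+1}>p_k$. This is the hypothesis $s_k>0$ of Lemma 5. By Theorem 1 and Lemma 2, $\beta_n^*(R)\ge M_n(c,Rp)$. So any $\tau\in(0,\tau_*)$ has the required property. ∎

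### 5.4 Proof of Theorem 3

Since $\Gamma$ is normal, it preserves the top eigenspace of $\Gamma^\top\Gamma$. Taking $e_0$ in that space and $e_k=\Gamma e_{k-1}/\nu$ gives $c_k\equiv\nu=\|\Gamma\|$. This choice is optimal by Lemma 2. With $q(v)=e^{-v^2/4}$, Theorem 1 then reads
$$\beta_n^*(R)=\frac{T^n(q\cdot\operatorname{sign})(R)}{T^nq(R)}.$$

The kernel $T$ is continuous, symmetric and strictly totally positive. By the Gantmacher–Krein–Kellogg theorem [13], its nonzero eigenvalues are positive and simple, and its $j$-th eigenfunction $\phi_j$ has exactly $j-1$ sign changes. Since $T$ commutes with reflection, $\phi_1$ is even and positive, while $\phi_2$ is odd and can be taken nonnegative on $[0,R]$. The eigenvalue equation gives $\phi_2(R)>0$. Hence $\beta_n^*(R)$ is asymptotic to a positive multiple of $(\lambda_2/\lambda_1)^n$.

(a) For $\nu<1/2$, the operator converges in Hilbert–Schmidt norm to the one with the same kernel on $L^2(\mathbb R)$. By Mehler's formula, the eigenvalues of the limit form a geometric sequence. Its ratio $\rho<1$ solves $\rho/(1+\rho^2)=\nu$, so it equals $\rho_\nu$.

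(b) For $\nu=1/2$, $T(u,v)/(2\sqrt\pi)$ is the $\mathcal N(0,2)$ density at $u-v$. By Widom's theorem [15], convolution with a centred Gaussian density of variance $\sigma^2$, restricted to $[-R,R]$, has $j$-th eigenvalue $1-\sigma^2\pi^2j^2/(8R^2)+o(R^{-2})$. Take $j=1,2$.

(c) Apply Lemma 5 with $p_k=1$, $a_k=\nu$ and $s_k=2\nu-1$. It remains to compute $\tau_*$.

Minimise $\mathcal E$ among admissible sequences that are constant on either side of a long finite window. A minimiser contains a passage from $-1$ to $1$ through values in $(-1,1)$. Replacing the rest by constants does not increase $\mathcal E$. After a shift we may thus assume that $\xi_k=-1$ for $k\le0$, that $\xi_k=1$ for $k\ge j$, and that $|\xi_k|<1$ in between.

The Hessian in the interior variables is tridiagonal with entries $1$ and $-\nu$, and it must be positive semidefinite. This means $2\nu\cos(\pi/j)\le1$, i.e., $j\omega\le\pi$. The stationarity equations $\xi_{k-1}+\xi_{k+1}=2\xi_k\cos\omega$ are solved by
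$$\xi_k=\frac{\sin(\omega(k-j/2))}{\sin(j\omega/2)},\qquad0\le k\le j,$$
which is admissible for every $1\le j\le j_*$. All stationary points of a quadratic function have the same value. Here that value is
$$\tau(j)=j(\nu-\tfrac12)+\tfrac12-\nu\xi_{j-1}=\nu\big[j(1-\cos\omega)+\sin\omega\cot(j\omega/2)\big].$$
For $2\le j\le j_*$ we have $\sin((j-1)\omega/2)\le\cos(\omega/2)$, and therefore
$$\tau(j)-\tau(j-1)=2\nu\sin^2\frac\omega2\,\Big[1-\frac{\cos(\omega/2)}{\sin(j\omega/2)\sin((j-1)\omega/2)}\Big]\le0.$$
Hence $\tau_*=\tau(j_*)$. ∎

### 5.5 Proof of Theorem 4

Let $V=A^\top Q^{-1}A=\Gamma^\top Q\Gamma$, and let $\vartheta\in(0,1)$ be chosen below.

For the truncated filter, the term $L_{k+1}(\Gamma x)$ in (10) is replaced by $\frac12x^\top Vx$ for $k<n$. For the constrained filter, its Hessian is $\Gamma^\top\operatorname{Cov}(\hat K_{k+1}(x,\cdot))\Gamma$. By the Cauchy–Schwarz inequality, a standard normal variable conditioned on an event of probability at least $\varepsilon_0$ has variance at least
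$$1-\sqrt{3(1-\varepsilon_0)}-(1-\varepsilon_0)/\varepsilon_0^2.$$
So, for $\varepsilon_0$ close to one, this Hessian is at least $\vartheta V$ on $C_k$.

In both cases we may remove the factor $e^{-\vartheta x^\top Vx/2}$ from $m_k$, $k<n$, and retain log-concavity. Put $B_k=I+\vartheta V$ for $k<n$ and $B_n=I$. In the variables $B_k^{1/2}x_k$, Lemma 3 applies with $\Gamma_k=B_k^{-1/2}\Gamma B_{k-1}^{-1/2}$ and with a constant multiple of $R$.

Take unit vectors with $c_k=e_k^\top\Gamma_ke_{k-1}\ge0$. For $p\in\mathbb R^n$ put $x_k=p_kB_k^{-1/2}e_k$ and $x_0=0$. Since $Q^{-1}\le I$,
$$p^\top(I-J)p\ge\sum_{k=1}^n\|x_k-Ax_{k-1}\|^2_{Q^{-1}}-(1-\vartheta)\sum_{k<n}x_k^\top Vx_k.$$
Because $\sum_j\|A^j\|<\infty$, Young's convolution inequality bounds the first sum below by $\delta\sum_k|x_k|^2$, with $\delta>0$ independent of $n$.

For $\vartheta$ close to one we thus have $J\le2\alpha I$, with $\alpha\in(0,1/2)$ depending only on the model. The spectrum of $J$ is symmetric about zero, so $\|J\|\le2\alpha$. Lemma 4 completes the proof. ∎

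### 5.6 Proof of Theorem 5

Scale so that $Q=1$ and put $w=\sqrt{2\kappa/s}$. The constraint is $[y-w,y+w]$. Write
$$x=y-w+wv,\quad v\in[0,2],\qquad y=w\Big(1+\frac b{1-a}\Big),$$
where $b>0$ will range over a fixed compact interval. In these coordinates, the constrained transition density times the likelihood is
$$\frac{\exp\{-\frac{w^2}2[(v-av'+b)^2+s(v-1)^2]\}}{\int_0^2\exp\{-\frac{w^2}2(u-av'+b)^2\}\,\mathsf du}.\tag{12}$$
The denominator equals $\exp\{-\frac{w^2}2(b-av')_+^2+O(\log w)\}$, uniformly in $v'$ and $b$.

The variables $v$ and $v'$ interact only through the factor $e^{aw^2vv'}$. So conjugation by a positive continuous function turns (12) into a symmetric kernel
$$T_b(v',v)=\exp\{-\tfrac{w^2}2[a(v-v')^2+U_b(v)+U_b(v')]+O(\log w)\},$$
where
$$U_b(v)=\tfrac12\big[((1-a)v+b)^2+s(v-1)^2-(b-av)_+^2\big].$$

*Two wells.* Put $\ell=\sqrt{s+(1-a)^2}$. The assumption $\nu>1/2$ is equivalent to $\ell<a$. On $[0,b/a]$ we have $U_b''=\ell^2-a^2<0$, and $U_b(0)=s/2$. For $v\ge b/a$, $U_b$ coincides with a strictly convex quadratic, whose minimiser and minimum are
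$$v_b=\frac{s-(1-a)b}{\ell^2}\qquad\text{and}\qquad\frac s2\Big(\frac{1-a+b}\ell\Big)^2.$$

At $b^*=\ell-(1-a)>0$ this minimum equals $s/2$. Moreover, $v_{b^*}=b^*/\ell$ lies in $(v^\circ,1)$, where $v^\circ=b^*/a$. Hence there is $\delta\in(0,b^*)$ such that, for $|b-b^*|\le\delta$:

- $v^\circ$ is not a minimiser of $U_b$ on $[0,2]$;
- if $b<b^*$, the only minimiser is $v_b>v^\circ$;
- if $b>b^*$, the only minimiser is $0$.

*Balancing the wells.* Let $\lambda_1$ be the top eigenvalue of $T_b$, which is simple, and let $\phi>0$ be its eigenfunction of unit $L^2$ norm. Testing with the indicator of an interval of length $w^{-2}$ at a minimiser of $U_b$ gives $\lambda_1\ge\exp\{-w^2\min U_b-O(\log w)\}$.

Let $\mathbb P_b$ be the symmetric probability measure on $[0,2]^2$ with density $\phi(v')T_b(v',v)\phi(v)/\lambda_1$. Its marginals have density $\phi^2$. By the Cauchy–Schwarz inequality, every closed $G\subset[0,2]^2$ satisfies
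$$\mathbb P_b(G)\le\exp\{-w^2\min_GE_b+O(\log w)\},\tag{13}$$
where $E_b=\frac12[a(v-v')^2+U_b(v)+U_b(v')]-\min U_b$. The function $E_b$ is nonnegative, and it vanishes only when $v=v'$ is a minimiser of $U_b$.

As $w\to\infty$, (13) shows that $\mathbb P_b(v\le v^\circ)$ tends to 0 for $b=b^*-\delta$ and to 1 for $b=b^*+\delta$. This probability is continuous in $b$, because $\lambda_1$ is simple and isolated. For large $w$, choose $b$ so that it equals $1/2$.

The unit vector $\operatorname{sign}(v-v^\circ)\phi(v)$ is then orthogonal to $\phi$. Its Rayleigh quotient gives
$$\lambda_2/\lambda_1\ge1-4\,\mathbb P_b(v'\le v^\circ\le v).$$
By compactness, $E_b$ is bounded away from zero on $\{v'\le v^\circ\le v\}$, uniformly for $|b-b^*|\le\delta$. So (13) yields $\lambda_2/\lambda_1\ge1-e^{-c\kappa}$ for large $\kappa$.

*The priors.* Acting on measures, (12) has linearly independent eigenmeasures $\mu_1,\mu_2$ with eigenvalues $\lambda_1,\lambda_2$. Both have continuous densities, and the density of $\mu_1$ is strictly positive. Let $\mu$ and $\eta$ be the normalisations of $\mu_1$ and $\mu_1+\epsilon\mu_2$, with $\epsilon>0$ small. The distance between the two filters is asymptotic to a positive multiple of $(\lambda_2/\lambda_1)^n$.

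Finally, $\log(\|k\|_\infty/\bar\gamma)\le w^2(2+b)^2/2=O(\kappa)$. Hence $e^{-c\kappa}\le\gamma^{c'}$ for some $c'>0$. ∎

## 6 Conclusions

For linear Gaussian models with convex constraints, the worst-case stability of the constrained filter reduces exactly to a scalar problem. If $\nu<1/2$, the rate in (1) can be replaced by one that depends on neither the size of the sets nor the dimension. If $\nu>1/2$, a worst-case forgetting time of order $\exp(\Theta(R^2))$ is unavoidable. For stable signals the cause is the renormalisation of the kernel, since truncating the likelihood on the same sets has no such effect.

The lower bounds concern worst-case data, and they do not assert slow forgetting for data typical of the model. That question remains open, as do nonlinear drifts and the case $\nu=1/2$ for non-normal $\Gamma$.
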